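# Information Theoretic Bounds for Low-Rank Matrix Completion from a Fixed Sampling Pattern

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper asks which sets of entries determine the product of two random integer matrices of inner dimension $r$ over a large alphabet. We show that the pattern must be connected, and that any $k$ rows and columns must together contain more than $rk/2$ samples. These conditions are also sufficient when every row and column has at least $r$ samples, and when every column has at most $r$. In both cases we find the entropy of the samples to first order. For an arbitrary connected pattern, more than $3rk/4$ samples suffice.

*Index Terms*—Matrix completion, sampling patterns, geometry of numbers

## I. Introduction

Completion from a prescribed pattern of entries has mostly been studied for generic real matrices [2], [3], [4], [5]. There, an $m\times m$ matrix of rank $r$ needs at least $r(2m-r)$ samples, and a column with at most $r$ samples says nothing about the column space. In [4], the authors give combinatorial conditions for patterns with $r+1$ samples per column. In [5], sufficient conditions are given in terms of vertex connectivity. Information-theoretic limits for other source models appear in [6], [7].

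In [1], Vishwanath studies the source $S=UV$, where the factors have independent uniform entries in $\{0,\dots,q-1\}$ and are multiplied over the integers. The achievability argument of [1] relies on its inequality (5): if every row and column has at least $r$ samples, then the samples have entropy nearly $2rm\log q$. The argument given credits each sample with at most $\log q$, so it cannot yield this with fewer than $2rm$ samples. Over a field with $q$ elements the inequality is false for the same reason.

Over the integers, however, a sample can take about $q^2$ values, so it may carry the information of two entries of the factors. A pattern with $r$ samples in each row and column then has exactly the capacity that the inequality requires. We ask whether *every* such pattern uses all of this capacity and, more generally, which patterns determine $S$.

Integrality is known to reduce the number of linear measurements needed for recovery [8], and products of bounded integer matrices are counted in [9]. We know of no earlier classification of patterns for this source. Our proof counts matrices through their kernel lattices, as in [10], [11]. It records successive minima by piecewise linear functions, in the manner of [12], and uses the principal partition of a submodular function [13].

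We obtain the following results.

1) A Hall-type condition, which together with connectivity is necessary for every pattern.
2) A proof that these conditions are sufficient when all rows and columns have at least $r$ samples, or when all columns have at most $r$. This classifies all biregular patterns, and all patterns in rank two.
3) A sufficient condition for arbitrary patterns, within a factor $3/2$ of the necessary one.
4) The entropy of the samples in both classes of 2). In particular, inequality (5) of [1] is true to first order in $\log q$.

Section II sets up the model. Section III treats near-perfect recovery, Section IV computes the entropy, and Section V states what remains open.

## II. System Model

We write $y_+=\max(y,0)$. Entropies are taken to base $q$. The dimensions and the pattern are fixed and $q\to\infty$. Implied constants may depend on the fixed data.

Let $r\ge2$ and $m_1,m_2>r$. The source is
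$$S=UV,$$
where $U$ is $m_1\times r$, $V$ is $r\times m_2$, and all entries of $U$ and $V$ are independent and uniform on $\{0,\dots,q-1\}$.

A *line* is a row or column index of $S$, and $\mathcal L$ is the set of all lines. For a line $\nu$, let $z_\nu$ be the corresponding row $u_i$ of $U$ or column $v_j$ of $V$.

A *pattern* $Z$ is a set of $n$ positions, viewed as a bipartite graph on $\mathcal L$. The decoder sees the entries $Y$ of $S$ on $Z$, and $P_e$ is the least achievable value of $\Pr(\hat S\ne S)$.

For $T\subseteq\mathcal L$, let $e(T)$ be the number of samples lying in at least one line of $T$, and put
$$\Delta(T)=r|T|-2e(T).$$
We call $Z$ *admissible* if it is connected and $\Delta(T)<0$ for every nonempty $T$.

We use these standard facts [14], [10]:

- A lattice with successive minima $\lambda_l$ has determinant $\Theta(\prod_l\lambda_l)$, and has $\Theta(\prod_l\max(1,R/\lambda_l))$ points of length at most $R$.
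- A primitive sublattice of $\mathbb Z^D$ and its orthogonal lattice have the same determinant.
- The number of primitive sublattices of $\mathbb Z^D$ of a given rank with determinant at most $R$ is $O(R^D)$.

## III. Near-Perfect Matrix Recovery

*Theorem 3.1:* If $Z$ is not admissible, then $\liminf_{q\to\infty}P_e>0$. Conversely, let $Z$ be admissible, and suppose that one of the following holds:

(a) every line has at least $r$ samples;

(b) every column has at most $r$ samples;

(c) every nonempty set $T$, consisting of $k_1$ rows and $k_2$ columns, satisfies $2e(T)>r|T|+r\min(k_1,k_2)$.

Then $P_e\le q^{-c}$ for some $c>0$ and all large $q$.

*Corollary 3.2:*

(i) An $m\times m$ pattern with at least $r$ samples in every line has $P_e\to0$ if and only if it is connected and $n>rm$.

(ii) For $r=2$, any pattern has $P_e\to0$ if and only if it is admissible.

(iii) A pattern with $d_1$ samples in each row and $d_2$ in each column has $P_e\to0$ if and only if it is connected and $1/d_1+1/d_2<2/r$.

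For (i), note that $2e(T)$ is the sum of the degrees in $T$ plus the number of edges leaving $T$. For (ii), admissibility implies (a). For (iii), we have $e(T)\ge|T|d_1d_2/(d_1+d_2)$, with equality for $T=\mathcal L$, and either (a), (b) or the transpose of (b) applies.

Thus every connected $r$-regular pattern fails, while adding any one sample makes it succeed. As another example, a rank-three matrix is determined by any connected pattern with two samples per column and seven per row.

**Proof of Theorem 3.1:** We prove the converse first and then achievability.

### A. Converse

Suppose that $Z$ is disconnected. Choose a row $i$ and a column $j$ in different components. Swap the first two coordinates of $z_\nu$ throughout the component of $i$. This preserves $Y$ and the source distribution, but changes $S_{ij}$ with probability at least $1-2/q$. Hence $P_e\ge1/2-1/q$.

Now let $Z$ be connected, with $\Delta(T)\ge0$ for some nonempty $T$. We need to control the ambiguity of the factorization.

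Let $J(U)$ be the gcd of the $r\times r$ minors of $U$. Call a matrix $U$ with entries in $[0,Q)$ *$\kappa$-tame at scale $Q$* if $J(U)\le\kappa$ and its least singular value is at least $Q/\kappa$.

For large $\kappa$ and all large $Q$, the fraction of matrices that are not tame is as small as we wish. For the singular value, this follows from convergence to the continuous uniform law. If $U$ has rank $r$ and $J(U)>\kappa$, its columns lie in a primitive lattice $\Lambda$ of determinant $O(Q^r/\kappa)$, which contains $O(Q^r/\det\Lambda)$ possible columns. Summing over dyadic ranges of $\det\Lambda$ gives $O(Q^{rm_1}\kappa^{r-m_1})$ such matrices.

If $UV=U'V'$ has rank $r$, then $U'=UA$ and $V'=A^{-1}V$, with $J(U)A$ integral. If $U$ and $U'$ are tame at comparable scales, then $A$ is bounded, so it lies in a finite set independent of $q$.

*Suppose that $T\ne\mathcal L$.* Put $\epsilon=1/(8r^n)$. Let $\mathcal B$ be the set of pairs $(U,V)$ in which all entries of $z_\nu$, for $\nu\notin T$, are below $\epsilon q$. Its probability is bounded away from zero. Choose $\kappa$ so that $U$ is $\kappa$-tame at scale $q$ on three quarters of $\mathcal B$.

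Discard the fraction $O(1/q)$ of pairs for which $V$ has rank below $r$, or some $z_\nu$ with $\nu\notin T$ is fixed by one of the possible matrices $A\neq I$. This leaves at least $|\mathcal B|/2$ pairs with distinct values of $(S,z_{\mathcal L\setminus T})$.

By connectivity, some sample joins $T$ to its complement. On $\mathcal B$ it takes at most $\epsilon rq^2+1$ values. So, given $z_{\mathcal L\setminus T}$, the vector $Y$ takes at most $2\epsilon r^nq^{2e(T)}\le q^{r|T|}/4$ values. Even a decoder that is told $z_{\mathcal L\setminus T}$ therefore errs on at least $|\mathcal B|/4$ pairs.

*Suppose that $T=\mathcal L$,* so that $2n\le r|\mathcal L|$. Fix a large integer $h$. For $0\le s\le h$, let $\mathcal B_s$ consist of the pairs in which $U$ has entries below $2^{-s}q$ and $V$ has entries below $2^{s-h}q$. Keep the pairs for which $U$ is $\kappa$-tame at scale $2^{-s}q$ and $V$ has rank $r$. For a suitable $\kappa$, independent of $h$, this is at least half of $\mathcal B_s$.

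The product $S$ determines $\sqrt{\det U^{\mathsf T}U}/J(U)$, which is the determinant of the primitive lattice in its column space. It therefore determines $s$ up to $O(1)$, and then $(U,V)$ up to $O(1)$ choices. By the AM–GM inequality, the number of distinct products is at least
$$c_0\sum_s|\mathcal B_s|\ge c_0(h+1)(2^{-h}q^2)^{r|\mathcal L|/2},$$
where $c_0>0$ does not depend on $h$. On these pairs, $Y$ takes at most $(2r)^n(2^{-h}q^2)^{r|\mathcal L|/2}$ values. For large fixed $h$, every decoder thus misses $\Omega(q^{r|\mathcal L|})$ products, each of probability at least $q^{-r|\mathcal L|}$. □

### B. Achievability

The decoder outputs the product of any pair consistent with $Y$. We analyze it through the entropy of two pairs that give the same samples.

**1) Ensembles of collisions.** A *collision* consists of two source pairs $(U,V)$ and $(U',V')$ whose products agree on $Z$. Put
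$$x_i=(u_i,u_i'),\qquad x_j=(v_j,-v_j').$$
These vectors lie in $\mathbb Z^{2r}$, have length $O(q)$, and satisfy $x_i\cdot x_j=0$ for $(i,j)\in Z$.

For a set $N$ of rows, or of columns, let $L_N\subseteq\mathbb Z^{2r}$ be the lattice orthogonal to all $x_\nu$ with $\nu\in N$. Let $L_N^\circ\subseteq\mathbb Z^r$ be the lattice orthogonal to all $z_\nu$ with $\nu\in N$.

An *ensemble* is a random collision for each $q$ in an infinite sequence, with three properties:

- (E1) Each value of $(U,V)$ has probability at most $q^{-r|\mathcal L|+o(1)}$.
- (E2) Each $L_N$ and $L_N^\circ$ has a constant rank. Its successive minima are $q^{t_l+o(1)}$, uniformly on the support, for constants $0\le t_1\le t_2\le\cdots$ called its *exponents*.
- (E3) The entropy $H(x_X)$ of $(x_\nu)_{\nu\in X}$ converges for every $X\subseteq\mathcal L$.

The *type* of a collision lists the ranks of these lattices and the integer parts of the binary logarithms of their minima. There are $q^{o(1)}$ types. Any random collision satisfying (E1) therefore gives an ensemble if we condition on a type of probability $q^{-o(1)}$ and pass to a subsequence.

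For an ensemble, define
$$\rho(X)=\lim H(x_X)-r|X|,\qquad \rho(X\mid X')=\rho(X\cup X')-\rho(X').$$
The function $\rho$ is submodular, is nonnegative by (E1), and satisfies $\rho(X\mid X')\le r|X|$. Call $X$ *null* if $\rho(X)=0$.

Call a line $\nu$ *locked* if $x_\nu$ always lies in an $r$-dimensional subspace, possibly random, spanned by integer vectors of length $q^{o(1)}$. There are only $q^{o(1)}$ such subspaces. Hence a locked line has $H(x_\nu)\le r+o(1)$, and every set of locked lines is null.

*Lemma 3.3:* If $Z$ is connected and all lines are locked in every ensemble, then $P_e\le q^{-c}$ for some $c>0$ and all large $q$.

Proof: Otherwise, along some sequence, a fraction $q^{-o(1)}$ of the pairs $(U,V)$ belong to a collision with $U'V'\ne UV$. Choose one such collision for each pair. The uniform law on these collisions gives an ensemble in which $U'V'\ne UV$ always.

By (E1) and the Schwartz–Zippel lemma, a union of $q^{o(1)}$ zero sets of nonzero polynomials of degree at most two in $(U,V)$ has probability $o(1)$. So, with probability $1-o(1)$, the subspace of each locked line projects onto the first $r$ coordinates. Then $u_i'=u_iA_i$ and $v_j'=A_jv_j$, where each matrix has $q^{o(1)}$ possible values.

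For $(i,j)\in Z$ we have $u_i(I-A_iA_j)v_j=0$. The same estimate gives $A_iA_j=I$ with probability $1-o(1)$. By connectivity, $U'=UA$ and $V'=A^{-1}V$ for a single matrix $A$, a contradiction. □

Fix an ensemble. It remains to show that all lines are locked. Every statement below also holds with rows and columns interchanged.

**2) Kernel lattices.** Let $N$ be a set of rows, and let $t_l$ be the exponents of $L_N$. Put
$$f_N(t)=\sum_l(t-t_l)_+.$$
Then $L_N$ has $q^{f_N(t)+o(1)}$ points of length $O(q^t)$. In particular, if $N\subseteq X$ consists of neighbors of a column $j\notin X$, then
$$\rho(\{j\}\mid X)\le f_N(1)-r.\tag{1}$$

*Lemma 3.4:* Let $M\subseteq N$, $a=|N\setminus M|$ and $\iota=f_M-f_N$. Then $\iota(t)/(1+t)$ is nondecreasing on $[0,\infty)$, with values in $[0,a]$. Moreover, $\sum_l(1+t_l)\le2r$, and
$$\lim H(x_N\mid x_M)\le2ra-\sum_l\big[a(1+t_l)-\iota(t_l)\big].\tag{2}$$
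The same holds for the lattices $L^\circ$, with $u_i$ in place of $x_i$ and $r$ in place of $2r$.

Proof: The map $w\mapsto(x_i\cdot w)_{i\in N\setminus M}$ on $L_M$ has kernel $L_N$. Let $t>0$ be an exponent of neither lattice. The points of length at most $q^t$ in $L_M$ and $L_N$ span spaces of dimensions $f_M'(t)$ and $f_N'(t)$.

The image of these points of $L_M$ therefore lies in a subspace of dimension at most $\min(a,\iota'(t))$, and in a cube of side $O(q^{1+t})$. Each fiber has at most $q^{f_N(t)+o(1)}$ points. Hence
$$\iota(t)\le(1+t)\min(a,\iota'(t)).$$
Since $\iota(0)=0$, the first assertion follows.

Next we count the possible lattices $L_N$ given $x_M$. There are at most $q^{\sum_lf_M(t_l)+o(1)}$ tuples $(w_l)$ in $L_M$ with $|w_l|\le q^{t_l+o(1)}$. Suppose that independent vectors $b_l$ attain the minima $\lambda_l$ of $L_N$. The choices
$$w_l=b_l+\sum_{h<l}c_{lh}b_h,\qquad c_{lh}\in\mathbb Z\cap[0,\lambda_l/\lambda_h],$$
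give at least $q^{\sum_lf_N(t_l)-o(1)}$ such tuples. Each determines $L_N$, because $L_N$ is primitive. Thus
$$H(L_N\mid x_M)\le\sum_l\iota(t_l)+o(1).$$

Finally, the lattice orthogonal to $L_N$ has determinant $q^{\sum_lt_l+o(1)}$. Its minima are $O(q)$, since the $x_i$ span it over $\mathbb Q$. It therefore has $q^{2r-\sum_l(1+t_l)+o(1)}$ points of length $O(q)$. This exponent must be nonnegative, and it bounds $H(x_i\mid L_N)$ for each $i\in N$. Adding the entropies gives (2). □

We now change variables to $\xi=rt/(1+t)$. Let $\mu_N$ be the measure that gives mass $(1+t_l)/r$ to the point $rt_l/(1+t_l)$ for each $l$. Define
$$\psi_N(\xi)=\frac{rt-f_N(t)}{1+t}=\xi-\int(\xi-\eta)_+\,d\mu_N(\eta),$$
where the last expression is used on all of $[0,r]$. This function is concave, vanishes at $0$, and has right derivative $1-\mu_N[0,\xi]$. Also,
$$f_N(1)=r-2\psi_N(r/2).$$

For $M\subseteq N$, put $G=\psi_N-\psi_M$ and $b=\rho(N\mid M)/r$. Lemma 3.4 says that $G$ is nondecreasing with values in $[0,a]$, and that
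$$\int(a-G)\,d\mu_N\le a-b.\tag{3}$$

The near-uniformity of $U$ gives one further property:
$$\psi_N(\xi)\ge-(\xi-|N|)_+\qquad\text{if }|N|\le r.\tag{4}$$
To prove it, let $d=|N|$ and apply Lemma 3.4 to $L_N^\circ$ with $M=\emptyset$. By (E1), $H(u_N)\to rd$, so every bracket in (2) vanishes. The least exponent $s$ of $L_N^\circ$ thus satisfies $d(1+s)=rs$.

For $d=r$ this is impossible, so $L_N^\circ=0$. For $d<r$, the rank is at least $r-d$. The inequality $\sum_l(1+t_l)\le r$ then forces exactly $r-d$ exponents, all equal to $d/(r-d)$. In either case, fixing the last $r$ coordinates of a vector of $L_N$ gives
$$f_N(t)\le rt+((r-d)t-d)_+,$$
which is (4).

*Lemma 3.5:* Let $M\subsetneq N$ and $d=|N|$, with $a$ and $b$ as above.

(i) If $a\le\xi\le r$, then $\psi_N(\xi)\ge b+\min_{[\xi-a,\xi]}\psi_M$.

(ii) If $|M|\le a$ and $d\le r+1$, then $\psi_N(d/2)\ge bd/(2a)$.

(iii) If $d\le r$ and $b\ge0$, then $\psi_N(\xi)\ge(b/a)\min(\xi,d-\xi,a)$ on $[0,d]$.

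Proof: (i) Put $y=\psi_N(\xi)-\min_{[\xi-a,\xi]}\psi_M$ and $p=\mu_N[0,\xi]$. We must show that $b\le y$. Since $G$ is nondecreasing,
$$G(\eta)\le y-\psi_N(\xi)+\psi_N(\max(\eta,\xi-a))\qquad(0\le\eta\le\xi).$$
If $p\ge1$, then (3) gives $a-b\ge a-G(\xi)\ge a-y$.

If $p<1$, then $1-p\le\psi_N'\le1$ on $[0,\xi]$. Restricting (3) to this interval gives
$$\begin{aligned}a-b&\ge p(a-y)+\int_{\xi-a}^{\xi}\psi_N'(\eta)\big(1-\psi_N'(\eta)\big)\,d\eta\\&\ge p(a-y)+(1-p)\big(a-\psi_N(\xi)+\psi_N(\xi-a)\big)\\&\ge a-y.\end{aligned}$$
The last step uses $\psi_N\ge\psi_M$.

(ii) By (4), $G(\eta)\le\eta+(\eta-|M|)_+$. This bound is convex, vanishes at $0$ and equals $a$ at $d/2$. Hence $G(\eta)\le2a\eta/d$ on $[0,d/2]$, and (3) gives
$$a-b\ge\frac{2a}{d}\int(d/2-\eta)_+\,d\mu_N(\eta)=a-\frac{2a}{d}\psi_N(d/2).$$

(iii) By (4), $\psi_N(d)\ge0$. If $|M|\le a$, use (ii) and concavity. Otherwise, (i) and (4) give $\psi_N\ge b$ on $[a,d-a]$, and concavity again finishes the proof. □

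The next lemma bounds the information that one column gives about its neighbors.

*Lemma 3.6:* Let a set $N$ of $d\le r$ rows be partitioned into $N^0,\dots,N^k$. Suppose that
$$\rho(N^l\mid N^0\cup\dots\cup N^{l-1})\ge\beta_l|N^l|,\qquad\beta_l\ge0.$$
Put $d_l=|N^0|+\dots+|N^l|$ and $d_{-1}=0$. Then
$$f_N(1)-r\le(r-2d)_+-\frac1r\sum_l\beta_l\big[(2d_l-r)_+-(2d_{l-1}-r)_+\big].$$

Proof: For $d\le r/2$, this is (4). Otherwise, let $h$ be the first index with $d_h>r/2$. For $l\ge h$, let $y_l$ be the minimum of $\psi_{N^0\cup\dots\cup N^l}$ on $[d_l-r/2,r/2]$.

On the interval for $l=h$, the quantities $\xi$, $d_h-\xi$ and $|N^h|$ are all at least $d_h-r/2$. So Lemma 3.5(iii) gives $y_h\ge\beta_h(d_h-r/2)/r$. For $l>h$, Lemma 3.5(i) gives $y_l\ge y_{l-1}+\beta_l|N^l|/r$. Finally, $f_N(1)-r\le-2y_k$. □

*Lemma 3.7:* If $K$ is null and a column $j\notin K$ has more than $r/2$ neighbors in $K$, then $j$ and these neighbors are locked.

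Proof: Let $N$ consist of any $d=\lfloor r/2\rfloor+1$ of these neighbors. By (1),
$$0\le\rho(K\cup\{j\})\le-2\psi_N(r/2).$$
By (4), the concave function $\psi_N$ is nonnegative on $[0,d]$. It vanishes at an interior point, so it vanishes throughout.

Hence exactly $r$ exponents of $L_N$ are zero, and the others exceed $1$. The corresponding $r$ short vectors span a space containing $x_j$. Its orthogonal complement contains $x_i$ for $i\in N$, and is also spanned by integer vectors of length $q^{o(1)}$. □

**3) Combining the columns.** Fix a null set $K$ and a set $X$ of rows disjoint from $K$. For each column $j\notin K$, choose a set $N_j\subseteq K\cup X$ of at most $r$ of its neighbors. For $R\subseteq X$, put
$$\omega(R)=\sum_{j\notin K}\big(2|N_j\cap(K\cup R)|-r\big)_+,\qquad\sigma(R)=r|R|-\omega(R).$$

Construct a chain $\emptyset=R_0\subsetneq\dots\subsetneq R_k=X$ as follows. Let $R_l$ be an inclusion-maximal minimizer of
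$$\frac{\rho(R\mid K\cup R_{l-1})}{|R\setminus R_{l-1}|}\qquad\text{over }R_{l-1}\subsetneq R\subseteq X,$$
and let $\beta_l$ be the minimum. The chain does not depend on the sets $N_j$. We have $0\le\beta_1<\dots<\beta_k\le r$, where strictness follows from maximality. By submodularity,
$$\rho(N'\mid M)\ge\beta_l|N'|\quad\text{for }N'\subseteq R_l\setminus R_{l-1},\ M\subseteq K\cup R_{l-1}.\tag{5}$$

Let $C_l$ be the set of columns $j\notin K$ with $|N_j\cap(K\cup R_l)|\ge r/2$. Start from
$$\rho(K\cup R_l)=\sum_{h=1}^l\beta_h|R_h\setminus R_{h-1}|,$$
and add the columns of $C_l$ one at a time. For each column, use (1) and Lemma 3.6, partitioning $N_j\cap(K\cup R_l)$ along the chain, with $N^0=N_j\cap K$ and $\beta_0=0$. This gives, for $0\le l\le k$,
$$0\le\rho(K\cup R_l\cup C_l)\le\Phi_l:=\frac1r\sum_{h=1}^l\beta_h\big(\sigma(R_h)-\sigma(R_{h-1})\big).\tag{6}$$

Put $R_*=R_1$ if $k\ge1$ and $\beta_1=0$, and put $R_*=\emptyset$ otherwise. Then $K\cup R_*$ is null. With the convention $1/\beta_{k+1}=0$, summation by parts gives
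$$\sigma(X)-\sigma(R_*)=r\sum_{l:\,\beta_l>0}\Phi_l\Big(\frac1{\beta_l}-\frac1{\beta_{l+1}}\Big)\ge0.\tag{7}$$

By Lemma 3.7, an unlocked column outside $K$ contributes nothing to $\omega(R_*)$. Consequently,
$$\sum_{j\notin K,\ j\text{ unlocked}}(2|N_j|-r)_+\le\omega(X)-\omega(R_*)\le r|X\setminus R_*|\le r|X|.\tag{8}$$
If the two ends of (8) are equal, then $R_*=\emptyset$ and every $\Phi_l$ is zero.

**4) Patterns satisfying (a).** Let $K$ be the set of locked rows and $X$ the set of unlocked rows, and take $|N_j|=r$ for all $j$. By (8), there are at most $|X|$ unlocked columns. The transposed argument gives the reverse inequality. Hence (8) is an equality, and all $\Phi_l$ vanish. In particular, without any use of admissibility,
$$\rho(\mathcal L)=0.\tag{9}$$

Suppose that $X\ne\emptyset$. Put $D=R_k\setminus R_{k-1}$ and $\beta=\beta_k>0$. Choose each $N_j$ to contain as many rows of $D$ as possible. Let $B$ be the set of columns with $|N_j\cap D|>r/2$. Since $\Phi_k=\Phi_{k-1}$,
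$$r|D|=\sum_j\min(r,2|N_j\cap D|).\tag{10}$$

By (6), the set $K\cup R_{k-1}\cup C_{k-1}$ is null. Its complement is $D\cup B$. Apply the transpose of (8) to this null set, with $B$ in place of $X$. The rows of $D$ are unlocked and each has at least $r$ neighbors, so $|D|\le|B|$. Now (10) forces $|D|=|B|$, and all neighbors of $D$ lie in $B$.

If every column of $B$ had exactly $r$ samples, we would have $\Delta(D\cup B)=0$, contrary to admissibility. So some $j\in B$ has a neighbor outside $N_j$. Add it to $N_j$ to obtain a set $N$ of $r+1$ rows. At least half of them lie in $D$. By (5) and Lemma 3.5(ii), with $M=N\setminus D$,
$$\psi_N\big((r+1)/2\big)\ge\frac{\beta(r+1)}{2r}.$$

In deriving (6) for $l=k$, we bounded the contribution of $j$ by $-\beta$. Since $\Phi_k=0$, using $N$ in (1) cannot give a smaller bound. Therefore $\psi_N(r/2)\le\beta/2$.

By concavity, $\psi_N$ is linear on $[0,(r+1)/2]$, with slope $\beta/r>0$. Thus fewer than $r$ exponents of $L_N$ vanish, and all the others exceed $1$. It follows that $x_j$ lies in one of $q^{o(1)}$ subspaces of dimension below $r$. Then $H(x_j)\le r-1+o(1)$, contradicting (E1).

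Hence there are no unlocked rows, and so no unlocked columns.

**5) Patterns satisfying (b).** Take $K=\emptyset$, let $X$ be the set of all rows, and let $N_j$ contain all neighbors of $j$. For $R\subseteq X$, let $T_R$ consist of the rows outside $R$ and the columns with fewer than $r/2$ neighbors in $R$. Counting column by column gives
$$\Delta(T_R)=\sigma(X)-\sigma(R)+\sum_j(r-2|N_j|)_+.\tag{11}$$
By (7), $\Delta(T_{R_*})\ge0$, so admissibility forces $T_{R_*}=\emptyset$. Thus $X=R_*$ is null. Admissibility also gives every line more than $r/2$ neighbors. By Lemma 3.7, all lines are locked.

**6) Patterns satisfying (c).** Let $K$ be the set of all locked lines, and suppose that $P_1=\mathcal L\setminus K$ is nonempty. We remove lines in steps, treating columns at odd steps and rows at even steps.

At step $s$, remove every line $\nu\in P_s$ of the treated kind whose number $d_\nu$ of neighbors in $K\cup P_s$ is at most $r$. Call the remaining set $P_{s+1}$. Let $o_s$ be the number of lines in $P_s$ of the kind not treated at step $s$.

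Apply (8), or its transpose, with these $o_s$ lines as $X$. Give each line removed at this step its $d_\nu$ neighbors, each retained line $r$ neighbors, and each previously removed line none. This yields
$$\sum_{\nu\in P_s\setminus P_{s+1}}(2d_\nu-r)\le r(o_s-o_{s+1}).\tag{12}$$

Every line is eventually removed. Otherwise, there is a nonempty $P\subseteq P_1$ in which every line has more than $r$ neighbors in $K\cup P$. By Lemma 3.7, $P$ contains both rows and columns. By symmetry, suppose that it has at least as many columns as rows. After deleting one row, each of its columns still has at least $r$ neighbors, which contradicts (8).

Each sample meeting $P_1$ is counted exactly once in $\sum_\nu d_\nu$. Summing (12) therefore gives $2e(P_1)-r|P_1|\le rk_1$, where $k_1$ is the number of rows in $P_1$. Starting with rows instead gives the same bound with the number of columns. This contradicts (c).

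In all three cases every line is locked, and Lemma 3.3 completes the proof of Theorem 3.1. □

## IV. Matrix Entropy under a Fixed Pattern

We now measure the uncertainty that remains, whether or not recovery is possible. Put $\Delta^*=\max_{T\subseteq\mathcal L}\Delta(T)$, where $T$ may be empty.

*Theorem 4.1:* Every pattern satisfies $H(U,V\mid Y)\ge\Delta^*-o(1)$. If (a) or (b) holds, then $H(U,V\mid Y)\to\Delta^*$. Equivalently,
$$H(Y)\to\min_{T\subseteq\mathcal L}\big(r|\mathcal L\setminus T|+2e(T)\big).$$

**Proof:** Given $z_{\mathcal L\setminus T}$, only $e(T)$ samples are unknown, and each takes at most $rq^2$ values. Hence $H(U,V\mid Y)\ge\Delta(T)-o(1)$.

For the upper bound, draw $(U',V')$ as a conditionally independent copy of $(U,V)$ given $Y$. This random collision satisfies (E1), and its entropy is $r|\mathcal L|+H(U,V\mid Y)$.

Let $\tau=q^{o(1)}$ be the number of types. The type has entropy $o(1)$, and the types of probability below $1/(\tau\ln q)$ have total probability $o(1)$. Conditioning on a suitable one of the other types thus lowers the entropy by at most $o(1)$. We obtain an ensemble with
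$$\rho(\mathcal L)\ge\limsup_{q\to\infty}H(U,V\mid Y).$$
It remains to show that $\rho(\mathcal L)\le\Delta^*$.

### A. Case 1: At least r samples in every line

Here $\Delta^*=0$, and the required bound is (9).

### B. Case 2: At most r samples in every column

Use the choices of Step 5. Add the columns outside $C_k$ to (6), using (1) and Lemma 3.6. This gives
$$\rho(\mathcal L)\le\Phi_k+\sum_j(r-2|N_j|)_+.$$
With $\beta_0=0$ and, this time, $\beta_{k+1}=r$, summation by parts gives
$$\Phi_k=\sum_{l=0}^k\frac{\beta_{l+1}-\beta_l}{r}\big(\sigma(X)-\sigma(R_l)\big).$$
The weights are nonnegative and sum to one. By (11), $\rho(\mathcal L)$ is at most a weighted average of the numbers $\Delta(T_{R_l})$, and hence at most $\Delta^*$. □

*Remark 4.2:* For an $m\times m$ pattern with at least $r$ samples in every line, Theorem 4.1 gives entropy $(2rm-o(1))\log q$ in ordinary units. This is the first-order form of inequality (5) of [1], and it needs no connectivity. The number $r$ cannot be lowered, since a pattern with $r-1$ samples per line has entropy at most $(2(r-1)m+o(1))\log q$.

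## V. Conclusion

For the integer source of [1], connectivity and a counting condition decide recovery in two broad classes of patterns. Both classes contain successful patterns with far fewer samples than the matrix has real degrees of freedom.

We conjecture that admissibility is sufficient for every pattern. We have not proved this for $r\ge3$ outside the cases of Theorem 3.1 and their transposes. In general, our necessary and sufficient conditions differ by a factor of at most $3/2$. Our results hold for a fixed pattern as $q\to\infty$, the exponent $c$ is not explicit, and the decoder is an exhaustive search.

## References

[1] S. Vishwanath, "Information theoretic bounds for low-rank matrix completion," 2010. arXiv:1001.2331.

[2] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," 2009. arXiv:0902.3846.

[3] F. J. Király, L. Theran and R. Tomioka, "The algebraic combinatorial approach for low-rank matrix completion," 2012. arXiv:1211.4116.

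[4] D. L. Pimentel-Alarcón, N. Boston and R. D. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," 2015. arXiv:1503.02596.

[5] D. Garamvölgyi, B. Jackson, T. Jordán and S. Villányi, "Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs," 2025. arXiv:2511.00298.

[6] C. Suh, "Information theory of matrix completion," 2014. arXiv:1402.4225.

[7] E. Riegler, D. Stotz and H. Bölcskei, "Information-theoretic limits of matrix completion," 2015. arXiv:1504.04970.

[8] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," *Proc. NeurIPS*, 2018.

[9] M. Afifurrahman, "Some counting questions for matrix products," 2023. arXiv:2306.04885.

[10] W. M. Schmidt, "Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height," *Duke Math. J.*, vol. 35, 1968.

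[11] Y. R. Katznelson, "Integral matrices of fixed rank," *Proc. Amer. Math. Soc.*, vol. 120, 1994.

[12] W. M. Schmidt and L. Summerer, "Parametric geometry of numbers and applications," *Acta Arith.*, vol. 140, 2009.

[13] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[14] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, 1959.
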